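# The Price of Statistical Parity in Minimum Representation Fair Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum representation fairness asks that each group form at least an $\alpha$ fraction of a prescribed number of clusters. Lawless and Günlük showed that its price in $k$-means cost can be unbounded, yet found it small on most benchmarks. We quantify this price for their cluster statistical parity criterion, enforced exactly, with $F$ binary sensitive features, an even number of clusters, and $\alpha=(1+\rho)/2$, where $0<\rho\le 1/4$. For $F\ge 6/\sqrt\rho$, we construct data on a line for which the price stays unbounded unless the fair clustering may use at least $\exp(\rho^{3/2}F/72)$ times as many clusters. We then consider samples from continuous densities on $[0,1]^d$ in which every combination of features occurs, with $d\ge\max(F,4)$, as first the sample size and then the number of clusters grow. Here the worst-case relative increase in cost is of order $\rho^{3/2}F/d$, up to a factor $\ln(2/\rho)$ and an additive $O(\ln d/d)$. The exponent $3/2$ comes from a plank-type theorem for distributions on the hypercube.

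**Key words:** Clustering, Fair Machine Learning, Price of Fairness, Quantization, Plank Theorems

## 1. Introduction

Clustering is often used to form units that act or are served as a whole, such as constituencies and audience segments. A group may gain from such a unit only when it is large enough within it. Lawless and Günlük (2024) model this by *minimum representation fairness* (MR-fairness): each group $g$ must form at least an $\alpha$ fraction of at least $\beta_g$ clusters. Their main experiments use $\alpha=0.51$ and *cluster statistical parity*, under which all groups of a sensitive feature are owed equally many clusters.

Their paper gives two very different accounts of what this requirement costs. Its Corollary 1 shows that the *price of fairness*, the ratio of the fair optimum to the unconstrained one, can be unbounded. In its experiments the price is close to one on most datasets. This leaves two questions. Can the price be controlled by allowing more clusters? And how large can it be when the points are spread smoothly, rather than concentrated at a few locations?

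We show that the answers depend on how the sensitive features are correlated. Consider a firm that divides its staff into constituencies and treats "older than 40", "older than 41", and so on as separate features, with cutoffs near the median age. Under parity, every constituency needs a clear majority on each feature. It can achieve this by being markedly older or younger than the firm. It can also contain unusually many people of a single age, so that the majority jumps between two consecutive cutoffs. We choose the cutoffs so that both options are expensive. With $\rho=2\alpha-1$, the resulting cost per feature is of order $\rho^{3/2}$, compared with $\rho^2$ for independent features. We then prove that on smooth data no other pattern of correlations is worse by more than a logarithmic factor, up to the error term stated below.

### 1.1. Related Work

Most work on fair clustering constrains the proportion of each group in every cluster (Chierichetti et al. 2017, Bera et al. 2019, Bercea et al. 2019). The approximation guarantees in this line, including those of Dai et al. (2022) and Cheng et al. (2026), compare a solution with the fair optimum. The price of these constraints relative to the unconstrained optimum can be unbounded (Esmaeili et al. 2021). MR-fairness is due to Lawless and Günlük (2023, 2024). Their corollary is the only earlier result on its price that we know of. It uses one feature and equally many clusters in both solutions.

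Our analysis asks how much relative entropy is needed to give all $F$ coordinates of a distribution on the hypercube a bias of at least $\rho$. Two known methods give partial answers. Subadditivity of entropy, as used by Impagliazzo et al. (2014), gives a lower bound of $\rho^2F/2$ for the uniform distribution. The sign-flipping argument from Bang's (1951) solution of the plank problem gives an upper bound of $O(\rho F)$. See Ball (1991) for that argument and Yehuda and Yehudayoff (2021) for a use on the hypercube. We improve both exponents. Our upper bound combines Bang's idea with the passage from many copies to one marginal that appears in Gibbs conditioning (Csiszár 1984).

To turn entropy bounds into clustering costs we use classical tools. These are high-resolution quantization (Zador 1982, Graf and Luschgy 2000), the Shannon lower bound (Cover and Thomas 2006), and random covering in the manner of Wyner (1975).

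### 1.2. Main Contributions

All clustering results concern exact cluster statistical parity with $F$ binary features, an even number of nonempty clusters, and $0<\rho\le1/4$.

- We construct a distribution on $\{-1,1\}^F$ from which every distribution with all biases at least $\rho$ has relative entropy at least $\rho^{3/2}F/72$, provided $F\ge6/\sqrt\rho$ (Theorem 1).
- For such $F$, we deduce that the price of fairness stays unbounded, for both $k$-means and $k$-medians on a line, if the number of clusters is multiplied by less than $\exp(\rho^{3/2}F/72)$ (Theorem 2).
- We prove that the first construction is optimal up to a logarithm. Relative entropy $O(\rho^{3/2}\ln(2/\rho)F)$ suffices for every distribution (Theorem 3).
- For smooth data on $[0,1]^d$ with $d\ge\max(F,4)$, in the limit of many points and then many clusters, we show that the worst-case $k$-means price of fairness lies between
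$$1+\frac{\rho^{3/2}F/18-O(\ln d)}{d}\qquad\text{and}\qquad 1+O\!\left(\frac{\rho^{3/2}\ln(2/\rho)F+\ln d}{d}\right).$$
The upper bound allows the features to depend on each other and on location (Theorem 4).

These results concern many features, so they do not conflict with the benchmark experiments of Lawless and Günlük, which have at most two.

Section 2 defines the problem and gives the two baseline bounds. Section 3 presents the hard instance, and Section 4 proves the nearly matching upper bound. Section 5 derives the price of fairness on smooth data.

## 2. Cluster Statistical Parity with Many Features

A dataset $\mathcal X$ consists of $n$ points $x^i\in\mathbb R^d$. Each point has a *type* $t^i\in\mathcal T=\{-1,1\}^F$ that lists its sensitive features. Each feature $f$ defines two groups, $t_f=1$ and $t_f=-1$. We write $\alpha=(1+\rho)/2$ and call $\rho$ the *margin*. The number $K$ of clusters in a fair clustering is always even. Logarithms are natural, and all constants in $O(\cdot)$ are absolute.

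**Definition 1 (Cluster statistical parity).** A partition of $\mathcal X$ into $K$ nonempty clusters satisfies *parity* if each of the $2F$ groups forms at least an $\alpha$ fraction of at least $K/2$ clusters.

This is the criterion of Lawless and Günlük for binary features and $\alpha>1/2$, with their default cardinality bounds $l=1$ and $u=n$. Let $\mathrm{OPT}_K(\mathcal X)$ be the least average squared distance from a point to its center over all clusterings with $K$ clusters. Let $\mathrm{OPT}^{\rm SP}_K(\mathcal X)$ be the same minimum under parity, or $\infty$ if parity is infeasible.

### 2.1. Polarized Distributions

For a distribution $\nu$ on $\mathcal T$, write $m_f(\nu)=\mathbb E_\nu[t_f]$.

**Definition 2 (Polarization).** A distribution $\nu$ is *$\rho$-polarized* if $|m_f(\nu)|\ge\rho$ for every $f$. It is *strictly* $\rho$-polarized if all these inequalities are strict.

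Since $\alpha>1/2$, a cluster represents at most one group of each feature. Parity therefore holds exactly when the type distribution of every cluster is $\rho$-polarized and, for each $f$, half of the clusters have $m_f>0$.

**Definition 3 (Information cost).** For a distribution $\mu$ on $\mathcal T$, let
$$\kappa_\rho(\mu)=\min_\nu \mathrm{KL}(\nu\|\mu),\qquad I_\rho(\mu)=\inf\sum_j w_j\,\mathrm{KL}(\nu_j\|\mu).$$
The minimum is over $\rho$-polarized $\nu$. The infimum is over all ways of writing $\mu=\sum_jw_j\nu_j$ as a finite mixture of $\rho$-polarized distributions.

Thus $I_\rho(\mu)$ is the least mutual information between a point's type and its cluster, when all clusters are polarized. Clearly $\kappa_\rho\le I_\rho$. We use three standard facts about relative entropy.

- **(R1)** Pinsker's inequality gives $\mathrm{KL}(\nu\|\mu)\ge\frac12(m_f(\nu)-m_f(\mu))^2$.
- **(R2)** For every function $\varphi$, we have $\mathrm{KL}(\nu\|\mu)\ge\mathbb E_\nu\varphi-\ln\mathbb E_\mu e^\varphi$.
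- **(R3)** If $\mu=\bigotimes_b\mu_b$ and $\nu$ has marginals $\nu_b$, then $\mathrm{KL}(\nu\|\mu)\ge\sum_b\mathrm{KL}(\nu_b\|\mu_b)$.

### 2.2. Two Baseline Bounds

We first record what the standard arguments give.

**Proposition 1.** *Let $0<\rho\le1$. If the coordinates of $\mu$ are independent, then $I_\rho(\mu)\le\rho^2F$. If $\mu$ is uniform, then $\kappa_\rho(\mu)\ge\rho^2F/2$.*

*Proof.* Let $h(m)$ be the entropy of a sign with mean $m$. Write each coordinate with $|m_f|<\rho$ as a mixture of two signs with means $\pm\rho$. This costs $h(m_f)-h(\rho)\le\ln2-h(\rho)\le\rho^2$. The costs add when we take the product of these mixtures. The second claim follows from (R1) and (R3). ∎

**Proposition 2.** *Let $0<\rho<1$ and $\lambda=\operatorname{artanh}\rho$. For every $\mu$ there is a $\rho$-polarized $\nu$ with $\nu\le e^{\lambda F}\mu$.*

*Proof.* Choose $\sigma\in\mathcal T$ to maximize $Z(\sigma)=\mathbb E_\mu e^{\lambda\langle\sigma,t\rangle}$, and set $\nu(t)=\mu(t)e^{\lambda\langle\sigma,t\rangle}/Z(\sigma)$. The average of $Z$ over all sign vectors is $\cosh^F\lambda\ge1$, so $\nu\le e^{\lambda F}\mu$. Flipping $\sigma_f$ multiplies $Z$ by $\cosh2\lambda-\sigma_fm_f(\nu)\sinh2\lambda$. This factor is at most one, which gives $\sigma_fm_f(\nu)\ge\tanh\lambda$. ∎

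## 3. A Hard Instance

### 3.1. Threshold Features

We now make the example from the introduction precise. Let
$$\kappa^*=\frac\rho6\left\lfloor\frac{\sqrt\rho\,F}{6}\right\rfloor.$$
Then $\kappa^*\ge\rho^{3/2}F/36-\rho/6$ always, and $\kappa^*\ge\rho^{3/2}F/72$ when $F\ge6/\sqrt\rho$.

**Theorem 1.** *For $0<\rho\le1/4$ and every $F$, there is a distribution $\mu^*$ on $\mathcal T$ with positive rational probabilities such that $\kappa_\rho(\mu^*)\ge\kappa^*$.*

*Proof.* We first build one block of features. Let $J=\lceil2/\sqrt\rho\rceil$ and let $U$ be uniform on $[0,1]$. For $j=-J,\dots,J$, set
$$t_j=1\ \text{ if }\ U\le\tfrac12+\tfrac{j\rho}4,\qquad t_j=-1\ \text{ otherwise.}$$
Since $\rho\le1/4$, all cutoffs lie in $[0,1]$ and the block has $2J+1\le6/\sqrt\rho$ features. Feature $j$ has mean $j\rho/2$, and consecutive features differ with probability $\rho/4$. A small perturbation gives a distribution $\pi$ with positive rational probabilities such that
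$$m_J(\pi)\ge\tfrac34\sqrt\rho,\qquad m_{-J}(\pi)\le-\tfrac34\sqrt\rho,\qquad \pi(t_{j-1}\ne t_j)\le\rho/2\ \text{ for all }j.$$

Let $\nu$ be a $\rho$-polarized distribution on the block. We claim that $\mathrm{KL}(\nu\|\pi)\ge\rho/6$.

Suppose first that all the means $m_j(\nu)$ have the same sign. Then $m_J$ or $m_{-J}$ has moved by at least $\frac34\sqrt\rho$, and (R1) gives $\mathrm{KL}(\nu\|\pi)\ge9\rho/32$.

Otherwise $m_{j-1}(\nu)$ and $m_j(\nu)$ have opposite signs for some $j$. Let $E$ be the event $t_{j-1}\ne t_j$. Then
$$2\rho\le|m_j(\nu)-m_{j-1}(\nu)|\le2\nu(E).$$
Applying (R2) with $\varphi=(\ln2)\mathbf 1_E$ gives
$$\mathrm{KL}(\nu\|\pi)\ge\rho\ln2-\ln(1+\rho/2)\ge\rho\,(\ln2-\tfrac12)\ge\rho/6.$$

Let $\mu^*$ consist of $\lfloor\sqrt\rho F/6\rfloor$ independent copies of $\pi$, with independent fair signs for the remaining features. The marginals of a polarized distribution are polarized, so (R3) completes the proof. ∎

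### 3.2. The Effect of Additional Clusters

Theorem 1 forces every cluster to be small. This strengthens Corollary 1 of Lawless and Günlük as follows.

**Theorem 2.** *Let $0<\rho\le1/4$ and $k\ge1$. There is a dataset on a line with $\mathrm{OPT}_k=0$ and $\mathrm{OPT}^{\rm SP}_K>0$ for every even $K<ke^{\kappa^*}$. Parity is feasible for each such $K$ that is at least $2^F$. The same statements hold for $k$-medians.*

*Proof.* Take $k$ distinct locations. At each one, place the same multiset of types with frequencies $\mu^*$, large enough that each type occurs at least $ke^{\kappa^*}$ times. Clearly $\mathrm{OPT}_k=0$.

In a parity clustering of cost zero, each cluster lies at one location. Suppose that a cluster has type distribution $\nu$ and contains a fraction $w$ of the points there. Then $w\nu\le\mu^*$, so
$$\kappa^*\le\mathrm{KL}(\nu\|\mu^*)\le\ln(1/w).$$
Each location therefore needs at least $e^{\kappa^*}$ clusters.

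For feasibility, write $K/2$ as a sum of $2^{F-1}$ positive integers, one for each pair of types $\{t,-t\}$. Split the points of type $t$, and those of type $-t$, into that many clusters each. ∎

The same argument applied to a whole dataset concerns feasibility. If the type frequencies are $\mu^*$, then no parity clustering with even $K<e^{\kappa^*}$ exists, wherever the points lie.

## 4. A Nearly Matching Upper Bound

One might expect that nesting or overlapping the blocks would lower the exponent further, toward the bound of Proposition 2. The next theorem rules this out.

**Theorem 3.** *For $0<\rho\le1$ and every distribution $\mu$ on $\{-1,1\}^F$,*
$$\kappa_\rho(\mu)\le I_\rho(\mu)=O\big(\rho^{3/2}\ln(2/\rho)\,F\big).$$

### 4.1. Finding One Polarized Distribution

The tilt in Proposition 2 may push a mean much farther than is needed. We instead tilt the sum of an odd number of independent copies, and let each feature choose the strength of its own tilt. Each coordinate of this sum is a nonzero integer, which keeps the strength bounded. The coordinate is also unlikely to be small, which keeps the cost low.

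**Lemma 1.** *Let $N$ be odd, let $T^1,\dots,T^N$ be independent with distribution $\mu$, and let $S=\sum_jT^j$. There is a $1/(6N)$-polarized $\nu$ with*
$$\mathrm{KL}(\nu\|\mu)\le\frac1N\sum_{f=1}^F\mathbb E\frac1{|S_f|}=O\!\left(\frac{F\ln(2N)}{N^{3/2}}\right).$$

*Proof.* For $u\ge0$, $\sigma\in\{-1,1\}$ and an odd integer $s$, define
$$\ell_{u,\sigma}(s)=\frac1{|s|}-2u+u^2\big(2|s|-\sigma s\big).$$
Since $2|s|-\sigma s\ge|s|\ge1$, we have
$$\ell_{u,\sigma}(s)\ge\frac{(1-u|s|)^2}{|s|}\ge0\qquad\text{and}\qquad\ell_{u,\sigma}(s)\ge u^2-2u.\tag{1}$$
For $\mathbf u\in[0,\infty)^F$ and $\boldsymbol\sigma\in\mathcal T$, let
$$Z(\mathbf u,\boldsymbol\sigma)=\mathbb E\exp\Big(-\sum_f\ell_{u_f,\sigma_f}(S_f)\Big).$$
By (1), $Z\to0$ as $\max_fu_f\to\infty$, so $Z$ attains a maximum $Z^*$. Fix a maximizer. Let $Q$ be the distribution on $\mathcal T^N$ with density $\exp(-\sum_f\ell_{u_f,\sigma_f}(S_f))/Z^*$ with respect to $\mu^{\otimes N}$. Since $Q$ is exchangeable, its $N$ marginals equal a single distribution $\nu$, and $m_f(\nu)=\mathbb E_Q[S_f]/N$.

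*Relative entropy.* By (1), the density of $Q$ is at most $1/Z^*$. Using (R3), maximality and Jensen's inequality,
$$N\,\mathrm{KL}(\nu\|\mu)\le\mathrm{KL}(Q\|\mu^{\otimes N})\le-\ln Z^*\le-\ln Z(\mathbf 0,\boldsymbol\sigma)\le\sum_f\mathbb E\frac1{|S_f|}.$$

*Polarization.* Fix $f$ and write $u=u_f$ and $W=\sigma_fS_f$. At the maximizer,
$$\frac{\partial\ln Z}{\partial u_f}=2-2u\,\mathbb E_Q\big[2|W|-W\big].$$
This is positive if $u=0$. Hence $u>0$, the derivative vanishes, and
$$u\,\mathbb E_Q\big[2|W|-W\big]=1.\tag{2}$$
Since $W$ is odd, $2|W|-W\ge1$, so $u\le1$.

Flipping $\sigma_f$ multiplies $Z$ by $\mathbb E_Qe^{-2u^2W}$, which must be at most one. With $\psi(y)=e^{-y}-1+y\ge0$, this says
$$2u^2\,\mathbb E_QW\ge\mathbb E_Q\,\psi(2u^2W).\tag{3}$$
In particular $\mathbb E_QW\ge0$, and then (2) gives $2u\,\mathbb E_Q|W|\ge1$.

The function $\psi$ is convex, increases on $[0,\infty)$, and satisfies $\psi(y)\ge\psi(|y|)$. Therefore (3) gives
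$$2u^2\,\mathbb E_QW\ \ge\ \psi\big(2u^2\,\mathbb E_Q|W|\big)\ \ge\ \psi(u)\ \ge\ \frac{u^2}2-\frac{u^3}6\ \ge\ \frac{u^2}3.$$
Thus $\mathbb E_QW\ge1/6$, and $|m_f(\nu)|\ge1/(6N)$.

*The binomial estimate.* Suppose that $|m_f(\mu)|\le1/2$. Under $\mu^{\otimes N}$, each value of $S_f$ then has probability $O(N^{-1/2})$. Summing $1/|s|$ over odd $|s|\le N$ gives $\mathbb E[1/|S_f|]=O(\ln(2N)/\sqrt N)$. If $|m_f(\mu)|>1/2$, Chebyshev's inequality gives $\Pr(|S_f|\le N/4)\le16/N$, so $\mathbb E[1/|S_f|]\le20/N$. ∎

### 4.2. Decomposing the Whole Distribution

Lemma 1 produces one cluster. Because it holds for every $\mu$, a separation argument turns it into a full decomposition at no extra cost.

**Lemma 2.** *If $\kappa_\rho(\mu')\le B$ for every distribution $\mu'$ on $\mathcal T$, then $I_\rho(\mu)\le B$ for every $\mu$.*

*Proof.* Let $H$ denote entropy, and let $\mathcal A$ be the convex hull of
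$$\{(\nu,h):\nu\text{ is $\rho$-polarized and }h\le H(\nu)\}.$$
This set is closed, being the sum of a compact set and a ray. For any mixture $\mu=\sum_jw_j\nu_j$,
$$\sum_jw_j\mathrm{KL}(\nu_j\|\mu)=H(\mu)-\sum_jw_jH(\nu_j).$$
It therefore suffices to show that $(\mu,H(\mu)-B)\in\mathcal A$.

Suppose not. By strict separation, there are $\varphi:\mathcal T\to\mathbb R$ and $a\in\mathbb R$ such that $\mathbb E_\nu\varphi-ah$ is nonnegative on $\mathcal A$ and negative at $(\mu,H(\mu)-B)$. Here the constant term has been absorbed into $\varphi$. Letting $h\to-\infty$ shows that $a\ge0$. Point masses are polarized, so $a=0$ would give both $\varphi\ge0$ and $\mathbb E_\mu\varphi<0$. We may thus scale so that $a=1$.

Let $\mu'=e^{-\varphi}/Z$, where $Z=\sum_te^{-\varphi(t)}$. By assumption, some polarized $\nu$ satisfies
$$B\ge\mathrm{KL}(\nu\|\mu')=\mathbb E_\nu\varphi-H(\nu)+\ln Z\ge\ln Z.$$
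But then $\mathrm{KL}(\mu\|\mu')=\mathbb E_\mu\varphi-H(\mu)+\ln Z<-B+\ln Z\le0$, a contradiction. ∎

*Proof of Theorem 3.* If $\rho\le1/6$, apply Lemma 1 with the largest odd $N\le1/(6\rho)$. This $N$ is at least $1/(18\rho)$. If $\rho>1/6$, the point mass on the most likely type gives $\kappa_\rho\le F\ln2$. In both cases Lemma 2 transfers the bound to $I_\rho$. ∎

## 5. The Price of Fairness on Smooth Data

### 5.1. Populations and Samples

A *population* is a distribution $P$ of a pair $(X,T)\in[0,1]^d\times\mathcal T$ in which every type has positive probability. It is *smooth* if the part of $P$ with each type $t$ has a continuous density $p_t$ on the cube. Let $\mathcal X_n$ consist of the first $n$ points of an i.i.d. sequence from $P$.

**Definition 4 (Limiting price of fairness).** Let
$$\overline{\mathrm{PoF}}(P)=\limsup_{K\to\infty,\ K\text{ even}}\ \limsup_{n\to\infty}\ \frac{\mathrm{OPT}^{\rm SP}_K(\mathcal X_n)}{\mathrm{OPT}_K(\mathcal X_n)},$$
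and define $\underline{\mathrm{PoF}}(P)$ with $\liminf$ in both places.

**Theorem 4.** *Let $d\ge\max(F,4)$ and $0<\rho\le1/4$. The following hold almost surely.*

*(a) Every smooth population satisfies*
$$\overline{\mathrm{PoF}}\le1+O\!\left(\frac{\rho^{3/2}\ln(2/\rho)F+\ln d}d\right).$$

*(b) Suppose that $X$ is uniform and $T$ is independent of $X$, with a distribution $\mu$ of full support. Then $\underline{\mathrm{PoF}}\ge\exp\big((2I_\rho(\mu)-O(\ln d))/d\big)$. For $\mu=\mu^*$, this gives*
$$\underline{\mathrm{PoF}}\ge1+\frac{\rho^{3/2}F/18-O(\ln d)}d.$$

*(c) If, in the setting of (b), the features are mutually independent, then $\overline{\mathrm{PoF}}\le1+O\big((\rho^2F+\ln d)/d\big)$.*

For example, let $F=d\to\infty$ with $\rho$ fixed. The worst-case relative increase in cost then lies between $\rho^{3/2}/18$ and $O(\rho^{3/2}\ln(2/\rho))$, while in case (c) it is $O(\rho^2)$.

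To prove the theorem we cluster the population itself. A *soft clustering* is a random index $Y$ with finitely many values, defined jointly with $(X,T)$, together with centers $c_k$. Its cost is $\mathbb E\|X-c_Y\|^2$. It is (strictly) $\rho$-polarized if the distribution of $T$ given $Y=k$ is so whenever $\Pr(Y=k)>0$. Let $D_K$ be the least cost with $K$ clusters and no constraints.

**Lemma 3.** *For every population and every $K$, almost surely $\mathrm{OPT}_K(\mathcal X_n)\to D_K$. If $K$ is even, the following also hold almost surely.*

*(i) If $\liminf_n\mathrm{OPT}^{\rm SP}_K(\mathcal X_n)$ is finite, it is the cost of some $\rho$-polarized soft clustering with at most $K$ clusters.*

*(ii) The quantity $\limsup_n\mathrm{OPT}^{\rm SP}_K(\mathcal X_n)$ is at most the cost of any strictly $\rho$-polarized soft clustering with at most $K/2$ clusters.*

*Proof.* See Appendix A.

The next lemma shows that, on uniform data, one unit of information raises the cost by a relative amount $O(1/d)$.

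**Lemma 4.** *Let $d\ge\max(F,4)$ and $1/d\le\rho\le1/4$. Let $X$ be uniform on $[0,1]^d$, and let $T$ be independent of $X$ with any distribution $\mu$. For all sufficiently large $k$, there is a strictly $\rho$-polarized soft clustering with at most $2k$ clusters and cost at most*
$$\frac d{2\pi e}\,k^{-2/d}\left(1+O\!\left(\frac{I_{2\rho}(\mu)+\ln d}d\right)\right).$$

*Proof.* See Appendix B.

Finally, we use Zador's theorem (Zador 1982; Graf and Luschgy 2000). Let $\gamma=d/(d+2)$, and let $V_d$ be the volume of the unit ball. If $X$ has density $p$ on the cube, then
$$\lim_{K\to\infty}K^{2/d}D_K=Q_d\Big(\int p^\gamma\Big)^{1/\gamma},\qquad \frac d{d+2}V_d^{-2/d}\le Q_d\le\Gamma\big(1+\tfrac2d\big)V_d^{-2/d}.\tag{4}$$
By Stirling's formula, both $V_d^{-2/d}$ and $Q_d$ are within a factor $1+O(\ln d/d)$ of $d/(2\pi e)$.

### 5.2. Bounding the Price of Fairness

*Proof of Theorem 4.* We begin with (b). Consider a $\rho$-polarized soft clustering with at most $K$ clusters and cost $D$. By Definition 3, $I(T;Y)\ge I_\rho(\mu)$. The differential entropy $h(X\mid T)$ is zero, so
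$$h(X\mid Y,T)=-I(X;Y\mid T)\ge-H(Y\mid T)=I(T;Y)-H(Y)\ge I_\rho(\mu)-\ln K.$$
Gaussians maximize entropy for a given second moment, so
$$h(X\mid Y,T)\le h(X-c_Y)\le\frac d2\ln\frac{2\pi eD}d.$$
Together these give
$$D\ge\frac d{2\pi e}K^{-2/d}e^{2I_\rho(\mu)/d}.$$
Lemma 3(i) and (4) prove the first claim in (b). The second follows from Theorem 1 and $e^y\ge1+y$.

For (a) and (c), let $\rho'=\max(\rho,1/d)$. Divide $[0,1]^d$ into cubes $R$ of side $s$. The *core* of $R$ is the part of the population in $R$ whose density for type $t$ is the constant $\min_Rp_t$. Let $a_R$ be its mass, and ignore cubes with $a_R=0$. Within a core, the location is uniform and independent of the type, which has some distribution $\mu_R$. By continuity, the mass $\delta$ outside the cores tends to zero with $s$.

Let $B$ be an upper bound on all the values $I_{2\rho'}(\mu_R)$. In case (a), Theorem 3 allows $B=O(\rho^{3/2}\ln(2/\rho)F+1)$. In case (c), we have $\mu_R=\mu$, and Proposition 1 allows $B=4\rho^2F+1$.

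For large $K$, apply Lemma 4 to each rescaled core, with margin $\rho'$ and
$$k_R=\left\lfloor\frac K8\cdot\frac{a_R^\gamma}{\sum_{R'}a_{R'}^\gamma}\right\rfloor.$$
This uses at most $K/4$ clusters. With $A=\frac d{2\pi e}\big(1+O((B+\ln d)/d)\big)$, their cost is at most
$$A\sum_Ra_Rs^2k_R^{-2/d}=(1+o(1))\,A\Big(\frac K8\Big)^{-2/d}s^2\Big(\sum_Ra_R^\gamma\Big)^{1/\gamma}.$$
Since $a_R\le s^d\min_Rp$, we have $s^2(\sum_Ra_R^\gamma)^{1/\gamma}\le(\int p^\gamma)^{1/\gamma}$.

For the mass outside the cores, use a grid with $\lfloor(K/2^{F+2})^{1/d}\rfloor$ cells per side, and form one cluster for each cell and type. There are at most $K/4$ such clusters. Each contains a single type, so it is strictly polarized. Since $F\le d$, their total cost is $O(\delta dK^{-2/d})$.

Now apply Lemma 3(ii), divide by (4), and let $K\to\infty$ and then $s\to0$. We obtain
$$\overline{\mathrm{PoF}}\le\frac{8^{2/d}A}{Q_d}\le1+O\!\left(\frac{B+\ln d}d\right).\qquad∎$$

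### 5.3. Data without Smoothness

For arbitrary populations we can match the exponential form of Theorem 2, but not its power of $\rho$.

**Proposition 3.** *Let $0<\rho\le1/4$. For every population, every $k$, and every even $K\ge2k\lceil e^{3\rho F}\ln(4/\rho)\rceil$, almost surely $\limsup_n\mathrm{OPT}^{\rm SP}_K(\mathcal X_n)\le D_k$.*

*Proof.* Take one cluster of an optimal unconstrained $k$-clustering. Since $\operatorname{artanh}2\rho\le3\rho$, Proposition 2 lets us remove a $2\rho$-polarized part that holds an $e^{-3\rho F}$ fraction of the remaining mass. After $\lceil e^{3\rho F}\ln(4/\rho)\rceil$ removals, a fraction $w\le\rho/4$ remains. Share it among the parts in proportion to their masses. Each part then has $|m_f|\ge2\rho(1-w)-w>\rho$ for every $f$. Do this for all $k$ clusters, keep the original centers, and apply Lemma 3(ii). ∎

## 6. Conclusion

For smooth data with many clusters and at most as many binary features as dimensions, the worst-case price of cluster statistical parity scales with the power $3/2$ of the margin, up to a logarithm and the additive error in Theorem 4. Features obtained by cutting numerical attributes near their medians are nearly the worst possible. Tests with independently generated labels can therefore understate the price when the margin is small and the features are many.

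Three questions remain. We do not know whether the logarithm in Theorem 3 is needed. Without smoothness, the logarithm of the required increase in the number of clusters lies between order $\rho^{3/2}F$ and order $\rho F$ for large $F$, and we have not closed this gap. Finally, our lower bounds use exact parity and our upper bounds use singleton clusters, so relaxed targets and balanced clusters need a separate analysis.

## Appendix A. Proof of Lemma 3

Almost surely, the empirical distribution of $\mathcal X_n$ converges weakly to $P$.

For (i), take optimal parity clusterings along a subsequence that attains the lower limit. Their centers lie in the cube. The empirical distributions of location, type and cluster index lie on the compact space $[0,1]^d\times\mathcal T\times\{1,\dots,K\}$. Pass to a further subsequence on which the centers and these distributions converge. The limit is a soft clustering of $P$ with the limiting cost. The inequalities
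$$\big|\mathbb E[T_f\mathbf 1_{Y=k}]\big|\ge\rho\Pr(Y=k)$$
are preserved in the limit, so this soft clustering is $\rho$-polarized.

The same argument without constraints gives $\liminf_n\mathrm{OPT}_K(\mathcal X_n)\ge D_K$. The law of large numbers, applied to fixed optimal centers, gives the reverse inequality for the upper limit. This convergence is classical (Pollard 1981).

For (ii), assign each sample point independently, using the conditional distribution of $Y$ given its location and type. By the law of large numbers, the cost and the type frequencies in each cluster converge to their population values. For large $n$, every cluster is therefore polarized with slack linear in $n$, and every type occurs at least $K$ times.

For each cluster, with sign vector $\sigma=(\operatorname{sign}m_f)_f$, move one sample point of type $-\sigma$ into a new singleton cluster. Then create pairs of singletons of opposite types until there are $K$ clusters. At most $K$ points have moved, so the original clusters remain polarized with the same signs. The cost has not increased, and each feature has $K/2$ clusters of each sign. Taking a sequence of soft clusterings whose costs approach the infimum gives the claim for all of them at once. ∎

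## Appendix B. Proof of Lemma 4

Write $\mu=\sum_jw_j\nu_j$, where each $w_j>0$, each $\nu_j$ is $2\rho$-polarized, and $\sum_jw_j\mathrm{KL}(\nu_j\|\mu)\le I_{2\rho}(\mu)+1$. We consider only types with $\mu(t)>0$. Let $r_j(t)=\nu_j(t)/\mu(t)$, so that $\sum_jw_jr_j(t)=1$. Set $M=4d^4$ and $M'=(1+1/d)M$.

The idea is that a cluster collects each type from a ball whose volume is proportional to $r_j(t)$.

*Tentative clusters.* For $i=1,\dots,k$, independently draw a uniform center $c_i\in[0,1]^d$ and an index $j_i$ with distribution $w$. Let $B_{i,t}$ be the ball around $c_i$ of volume $Mr_{j_i}(t)/k$. Cluster $i$ claims a share $1/M'$ of every pair $(x,t)$ with $x\in B_{i,t}$.

Call $i$ *interior* if all its balls lie in the cube. For large $k$, this has probability at least $1-1/d$. An interior cluster claims mass $\nu_{j_i}(t)M/(M'k)$ of type $t$. Its claim thus has type distribution $\nu_{j_i}$ and total mass $M/(M'k)$.

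*Resolving conflicts.* Call $(x,t)$ *crowded* if more than $M'$ clusters claim it. Cancel all claims on crowded pairs. The remaining shares of each pair sum to at most one.

Fix $(c_i,j_i)$ and a pair $(x,t)$ claimed by $i$. The number of other clusters claiming this pair is binomial, with mean and variance at most $M$. For the pair to be crowded, this number must exceed $M'-1\ge M+M/(2d)$. By Chebyshev's inequality, that has probability at most $4d^2/M=1/d^2$. By Markov's inequality, an interior cluster loses more than a $1/d$ fraction of its claim with probability at most $1/d$.

Keep the interior clusters that lose a fraction $\delta\le1/d$, and discard all others. Since $\delta\le\rho$, each kept cluster satisfies
$$|m_f|\ge\frac{2\rho-\delta}{1-\delta}>\rho\qquad\text{for all }f.$$
The expected mass left unassigned is at most
$$1-\frac{(1-2/d)(1-1/d)}{1+1/d}\le\frac4d.$$

*The unassigned mass.* Use a grid with $g=\lfloor(k/2^F)^{1/d}\rfloor$ cells per side, and form one cluster for each cell and type. This adds at most $k$ strictly polarized clusters. Since $F\le d$, we have $g\ge k^{1/d}/3$ for large $k$. The expected cost of these clusters is at most
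$$\frac4d\cdot\frac d{4g^2}\le9k^{-2/d}.\tag{5}$$

*The kept clusters.* The squared radius of $B_{i,t}$ is $(Mr_{j_i}(t)/(kV_d))^{2/d}$. Let $r=r_j(t)$, where $(j,t)$ is drawn with probability $w_j\nu_j(t)$. The expected cost of the kept clusters is at most
$$\Big(\frac M{kV_d}\Big)^{2/d}\,\mathbb E\,r^{2/d}.\tag{6}$$

To bound this moment, write $\ln_+r=\max(\ln r,0)$. We have $\mathbb E\ln r\le I_{2\rho}(\mu)+1$. Since $y\ln(1/y)\le1/e$, the negative part of $\ln r$ has expectation at most $1/e$. Hence $\mathbb E\ln_+r\le I_{2\rho}(\mu)+2$.

If $r\le e^d$, convexity of the exponential gives $r^{2/d}\le1+(7/d)\ln_+r$. If $r>e^d$, then $\mu(t)<e^{-d}$, because $r\le1/\mu(t)$. The marginal distribution of $t$ is $\mu$, so this second case contributes at most
$$\sum_{t:\ \mu(t)<e^{-d}}\mu(t)^{1-2/d}\le2^de^{2-d}=O(1/d).$$
Therefore $\mathbb E\,r^{2/d}\le1+O((I_{2\rho}(\mu)+1)/d)$.

Finally, $(M/V_d)^{2/d}=\frac d{2\pi e}(1+O(\ln d/d))$. The sum of (5) and (6) is thus at most the bound in the lemma, and some outcome of the random choices has cost no larger than this expectation. ∎
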